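# Neuron Requirements by Double Counting

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Alltop bounded the number of hyperplanes, or first-layer threshold neurons, needed to separate N points in general position in d-dimensional space. His upper bound rests on the Borsuk–Ulam theorem. This report proves his separation theorem, with the same bounds for every d and N, from elementary affine geometry and counting. The necessary bisecting hyperplanes come from one double count on a fixed point set, and a cyclic schedule determines how many are used. His bounds for labeled point sets in general position also follow.

## INTRODUCTION

A threshold neuron reports on which side of a hyperplane an input pattern lies. If two patterns produce the same reports throughout the first layer of a network, no later layer can distinguish them. The size of that layer is therefore governed by a geometric question: how many hyperplanes are needed to separate every pair of N given points?

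For points in general position in Rᵈ, the main theorem of Alltop (Reference 1, Theorem 7) determines the best case exactly. It places the worst case between ⌈(N − 1)/d⌉ and an explicit bound of about N/d + lg d. Freimer studied the same question (Reference 2). Boland and Urrutia obtained essentially the same worst-case bounds and improved the lower one for even d (Reference 3).

The difficult part is the upper bound. Alltop obtains it by repeatedly bisecting up to d sets with one hyperplane. He deduces the existence of such hyperplanes, the discrete ham sandwich theorem, from the Borsuk–Ulam theorem.

The closest work to this report is that of Hubard and Soberón (Reference 4, Theorem 2.1), which builds on References 5 and 6. They show by elementary means that d disjoint sets of odd size, in general position, have an odd number of common median cuts. Their proof has three ingredients:

1. A uniqueness theorem for cuts of well-separated sets.
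2. A generic motion of the points to such a configuration.
3. An analysis of the moments at which general position fails.

Inserting their proof into Alltop's gives the most elementary earlier route to the separation theorem known to us.

We keep Alltop's plan of repeated bisection, but prove the parity statement without these three ingredients. The points stay fixed. We turn a hyperplane about d − 1 of them and observe that a property which returns to its initial value has changed an even number of times. Adding these even numbers shows that any set can be replaced by a single point without altering the parity of the number of cuts. For d single points there is exactly one cut.

Several ideas in this count have precedents. Hubard and Soberón also exchange two points of one set lying on a common hyperplane. Rotating a line is a standard device for halving problems, and the planar parity statement is used in Reference 7. Cancellation in pairs is familiar from proofs of the Sperner and Tucker lemmas. The contribution here is the direct count in Lemma 1, which we have not found in the literature.

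Section 2 fixes notation. Section 3 proves the bisection theorem, and Section 4 proves the separation theorem. References are given for credit only; no proof depends on them. Alltop's separate results on convex classes are not treated.

## NOTATION

Throughout, d and N are positive integers and lg is the logarithm to base 2. The *sides* of a hyperplane are its two open half-spaces.

A finite subset of Rᵈ is in *general position* if every d + 1 or fewer of its points are affinely independent. Such a set can be enlarged, keeping general position, by a point from any nonempty open set, since only finitely many proper flats must be avoided.

**DEFINITION 1.** For a finite set X, λ_min(X) is the least number of hyperplanes, all missing X, such that every two points of X lie on opposite sides of at least one of them.

Separation survives small perturbations of the hyperplanes. Requiring the hyperplanes also to be in general position, as in Reference 1, therefore does not change λ_min(X).

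**DEFINITION 2.** Let r = 1 + ⌊lg d⌋ and q = 2ʳ, so that q/2 ≤ d < q. Put

$$\mathrm{Reg}_d(\lambda)=\sum_{i=0}^{d}\binom{\lambda}{i},\qquad \mu(d,N)=\min\{\lambda\ge 0:\mathrm{Reg}_d(\lambda)\ge N\},$$

$$U(d,N)=\begin{cases}\lceil \lg N\rceil & \text{if } N\le d+1,\\[2pt] r+\lceil (N-q)/d\rceil & \text{if } N\ge d+2.\end{cases}$$

## MEDIAN CUTS AND BISECTION

**DEFINITION 3.** A hyperplane is a *median cut* for a finite set A if neither side contains more than half of A. For disjoint sets A₁, …, A_d of odd size whose union is in general position, h(A₁, …, A_d) is the number of their common median cuts.

A median cut for a set of odd size must meet that set. Each hyperplane counted by h thus contains exactly one point of each Aᵢ and is determined by those d points. In particular, h is finite.

**LEMMA 1.** Let d ≥ 2. Let A₁, …, A_{d−1}, B, C be disjoint sets of odd size whose union Y is in general position in Rᵈ. Then

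$$h(A_1,\dots,A_{d-1},B)+h(A_1,\dots,A_{d-1},C)\quad\text{is even.}$$

**PROOF.** Call a hyperplane *good* if it is a median cut for every Aᵢ and one of its sides contains both a majority of B and a majority of C.

Let T consist of one point from each Aᵢ. Turn a hyperplane through 180 degrees about the (d − 2)-flat spanned by T, starting from a position that misses Y ∖ T. By general position it passes the points of Y ∖ T one at a time, each exactly once. When it passes y, only y changes sides. Call (T, y) a *switch* if exactly one of the positions just before and just after y is good.

The hyperplane returns to its starting position, and goodness does not depend on which side is which. Hence each T has an even number of switches, and the total over all T is even.

Now count the switches according to the set containing y. Let H be the hyperplane through T and y.

*Case 1: y lies in B or C.* Suppose y ∈ B. Passing y does not affect the division of C or of any Aᵢ. It moves the majority of B to the other side exactly when H divides B ∖ {y} equally. Thus (T, y) is a switch exactly when H is a common median cut for A₁, …, A_{d−1}, B. There are h(A₁, …, A_{d−1}, B) such switches. Likewise, there are h(A₁, …, A_{d−1}, C) switches with y ∈ C.

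*Case 2: y lies in some Aᵢ.* Write |Aᵢ| = 2k + 1. Two points of Aᵢ lie on H, so its sides contain u and v points of Aᵢ, where u + v = 2k − 1 and we may take u ≥ k. In the two neighboring positions the counts are (u + 1, v) and (u, v + 1). The first is never a median cut for Aᵢ. The second is one exactly when u = k, that is, exactly when H is one. All three hyperplanes divide the other sets alike.

Thus (T, y) is a switch exactly when H is good. Exchanging y with the point of Aᵢ in T gives a different pair with the same H, and exchanging again restores (T, y). The switches of Case 2 therefore occur in pairs.

It follows that the number of switches in Case 1 is even. ∎

**THEOREM 1 (Discrete ham sandwich theorem).** Let X be a finite set in general position in Rᵈ, and let P₁, …, P_m be disjoint subsets of X, with m ≤ d. Some hyperplane missing X *bisects* every Pᵢ, leaving ⌊|Pᵢ|/2⌋ of its points on one side and ⌈|Pᵢ|/2⌉ on the other.

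**PROOF.** This is clear for d = 1, so let d ≥ 2. Discard empty sets, and add new points to X as singleton sets until m = d, keeping general position. If |Pᵢ| is odd, put Aᵢ = Pᵢ. If it is even, choose zᵢ ∈ Pᵢ and put Aᵢ = Pᵢ ∖ {zᵢ}.

Take d further points p₁, …, p_d, again keeping general position. Since h is symmetric in its arguments, Lemma 1 lets us replace the sets by these points one at a time:

$$h(A_1,\dots,A_d)\equiv h(\{p_1\},\dots,\{p_d\})=1 \pmod 2 .$$

So the Aᵢ have a common median cut {f = 0}, with f affine. It contains one point aᵢ of each Aᵢ and no other point of X.

The standard tilt (Reference 8, Section 3.1) finishes the proof. The aᵢ are affinely independent, so there is an affine function g with g(aᵢ) = −f(zᵢ) when |Pᵢ| is even and g(aᵢ) = 1 otherwise. For small ε > 0, use the hyperplane {f + εg = 0}. Each aᵢ is now off the hyperplane, and lies opposite zᵢ when |Pᵢ| is even. All other points of X keep their sides. ∎

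## SEPARATION OF POINT SETS

The two lower bounds have short standard proofs, included for completeness. Lemma 2 is Schläfli's region count, applied to networks in Reference 9. Lemma 3 is the moment curve argument of Reference 1.

**LEMMA 2.** Any λ hyperplanes divide Rᵈ into at most Reg_d(λ) open regions. Equality holds if they are in general position, meaning that every e ≤ d of them meet in a (d − e)-flat and no d + 1 have a common point.

**PROOF.** The cases d = 1 and λ = 0 are clear. Otherwise, the last hyperplane H adds one region for each region into which the others divide H. Their traces form at most λ − 1 hyperplanes of H. Under general position there are exactly λ − 1 traces, and they are in general position within H. Both claims follow by induction from

$$\mathrm{Reg}_d(\lambda)=\mathrm{Reg}_d(\lambda-1)+\mathrm{Reg}_{d-1}(\lambda-1).\qquad∎$$

**LEMMA 3.** The points xⱼ = (j, j², …, jᵈ), 1 ≤ j ≤ N, are in general position. A hyperplane separates at most d of the consecutive pairs xⱼ, xⱼ₊₁.

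**PROOF.** General position follows from the Vandermonde determinant. For a hyperplane {f = 0}, the polynomial f(t, t², …, tᵈ) is nonzero and has degree at most d. It has a root in (j, j + 1) whenever xⱼ and xⱼ₊₁ are separated. ∎

For the upper bound we follow the two stages of Alltop's algorithm. His second stage bisects the d largest parts, and counting its steps requires knowing that enough parts with two or more points remain available. We use instead a cyclic schedule, similar to McNaughton's wrap-around rule (Reference 10), for which availability is immediate.

**EXAMPLE 1.** Take d = 4 and N = 45, as in Reference 1. Three hyperplanes produce eight parts, of sizes 6, 6, 6, 6, 6, 5, 5, 5. A part of size n needs n − 1 further splits. Number the parts 1 to 8 and assign the splits to hyperplanes as follows:

1234 | 5678 | 1234 | 5678 | 1234 | 5678 | 1234 | 5678 | 1234 | 5.

This uses 3 + 10 = 13 = U(4, 45) hyperplanes.

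**LEMMA 4.** If X consists of N points in general position in Rᵈ, then λ_min(X) ≤ U(d, N).

**PROOF.** We maintain a partition of X in which points of different parts are already separated, beginning with the single part X. At each step we select at most d parts, bisect them with one hyperplane by Theorem 1, and replace each selected part by its two halves.

*Step A.* Bisect all parts at each of the first r steps, allowing empty parts. This is permitted because 2ʳ⁻¹ ≤ d. After k steps there are 2ᵏ parts. Their sizes differ by at most 1, since halving sizes a and a + 1 produces only ⌊a/2⌋ and ⌊a/2⌋ + 1.

If N ≤ q, stop after ⌈lg N⌉ ≤ r steps, when every part has at most one point. This meets the bound by definition if N ≤ d + 1. If d + 2 ≤ N ≤ q, then 0 ≤ q − N < d, so U(d, N) = r and the bound is again met.

*Step B.* Suppose N > q, so that N ≥ d + 2. Name the parts from Step A as P₁, …, P_q, larger parts first. Since their sizes differ by at most 1, the first N − q terms of

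1, 2, …, q, 1, 2, …, q, …

contain each index i exactly |Pᵢ| − 1 times. Divide these terms into ⌈(N − q)/d⌉ consecutive blocks of length at most d. No block repeats an index, because d < q.

Use one hyperplane for each block in turn. For every index i in the block, select a current part inside Pᵢ having at least two points. One exists, since Pᵢ has so far been split fewer than |Pᵢ| − 1 times. After the last block, each Pᵢ consists of |Pᵢ| nonempty parts, which must be singletons. The number of hyperplanes is r + ⌈(N − q)/d⌉. ∎

**THEOREM 2 (Reference 1, Theorem 7).** For all positive integers d and N, every set X of N points in general position in Rᵈ satisfies

$$\mu(d,N)\le\lambda_{\min}(X)\le U(d,N).$$

Some such set attains the lower bound, and some such set has λ_min(X) ≥ ⌈(N − 1)/d⌉.

**PROOF.** The upper bound is Lemma 4. Separated points occupy distinct regions, so Lemma 2 gives the lower bound.

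To attain it, take μ(d, N) hyperplanes in general position. They form at least N open regions. Choose one point in each of N regions, keeping the points in general position.

Finally, the set in Lemma 3 has N − 1 consecutive pairs, and each hyperplane separates at most d of them. ∎

In classification, only points with different labels need to be separated. The corresponding bounds follow quickly.

**THEOREM 3 (Reference 1, Theorem 8).** Let n₁ ≥ … ≥ n_K be positive integers with sum N. For N points in general position in Rᵈ, divided into classes of these sizes, the least number of hyperplanes separating all pairs from different classes lies between μ(d, K) and U(d, N). Some such labeled set requires at least

$$\lceil (N-1)/d\rceil \ \text{ if } 2n_1\le N+1,\qquad \lceil 2(N-n_1)/d\rceil \ \text{ if } 2n_1>N+1 .$$

**PROOF.** The classes need at least K regions, and separating all points suffices. This gives the first assertion.

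For the second, start n₁ piles with one label 1 each. Sort the remaining labels and deal them cyclically onto the piles, beginning with the first. Read the piles in order, each from its initial 1, to label the points x₁, …, x_N of Lemma 3.

No label occurs more than n₁ times, so no pile contains a label twice. If 2n₁ ≤ N + 1, every pile except possibly the last receives a label other than 1. All N − 1 consecutive pairs then have different labels. If 2n₁ > N + 1, every label other than 1 lies between two 1's, giving 2(N − n₁) such pairs. Apply Lemma 3. ∎

## SUMMARY

Alltop's bounds for separating point sets in general position have been proved in full, in every dimension. The bounds, the lower-bound arguments, and the plan of repeated bisection are not new.

The simplification lies in the one difficult step, the existence of the bisecting hyperplanes. The earlier arguments discussed here obtain them from the Borsuk–Ulam theorem, or from a generic deformation together with a uniqueness theorem for well-separated sets. Lemma 1 replaces these with a two-case count on fixed points, and its only starting value is that d affinely independent points lie on exactly one hyperplane.
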